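# Tipping Rules on Unknown Networks: A Sharp Decidability Threshold for MANCaLog Safety

Claude

*Autonomous unpublished manuscript*

## Abstract

Rules that describe a network cascade are often written or learned once and then applied to many networks. In the MANCaLog language, consistency on a given network can be checked with a fixpoint operator. We ask whether a rule set can be certified in advance as *safe*, meaning consistent on every network, for every time horizon, from all time-zero data that meet a given initial condition. We answer this question for tipping rules with positive delays, under the non-canonical semantics.

Fix the number $k$ of fluent labels, a bound $q$ on the fraction of neighbors that a rule may require, and a finite set of permitted delays. On directed networks, safety is PSPACE-complete if $q\le 1/(2k)$ or only one delay is permitted, and undecidable otherwise. On undirected networks, it is PSPACE-complete if $q<1/(2k)$ and undecidable otherwise, even with one delay. In particular, for one fluent label and rules that tip at half of the neighbors, safety is decidable on directed networks and undecidable on undirected ones. We also obtain a polynomial-space safety test that is sound for all fractions and exact below the threshold.

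## 1 Introduction and Related Work

The adoption of a product, the spread of a rumor, and recruitment into a group are often modeled by *tipping*: an individual changes once a large enough share of his or her contacts has done so (Granovetter 1978; Schelling 1978). MANCaLog (Shakarian, Simari, and Callahan 2013; Shakarian, Simari, and Schroeder 2013) expresses such processes as logic programs. Nodes carry several labels, the weight of each label is known up to an interval, and rules narrow these intervals after a delay. If two rules force disjoint intervals, the program is inconsistent and entails everything.

The fixpoint operator of MANCaLog detects this once the network and the horizon are supplied. An analyst who intends to reuse the rules needs to know whether they can *ever* produce an inconsistency. In this paper we call rule sets that cannot do so *safe*, and we determine when safety is decidable for tipping rules with positive delays. To our knowledge, the question has not been posed before.

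### 1.1 Parameters of the Problem

Three of the design criteria behind MANCaLog appear in the answer.

(i) *Multiple labels.* We write $k$ for the number of labels that change over time.

(ii) *Uncertainty.* Each interval has two endpoints, so the state of a node has $2k$ coordinates.

(iii) *Non-Markovian time.* Rules take their delays from a finite set $D$.

The remaining parameter is the largest fraction $q$ of neighbors that a rule may require. Table 1 gives the classification.

| Networks and delays | $q<1/(2k)$ | $q=1/(2k)$ | $q>1/(2k)$ |
|---|---|---|---|
| Directed, one delay | PSPACE-complete | PSPACE-complete | PSPACE-complete |
| Directed, at least two delays | PSPACE-complete | PSPACE-complete | undecidable |
| Undirected, at least one delay | PSPACE-complete | undecidable | undecidable |

*Table 1. Safety of tipping rules with positive delays and fractions at most $q$, for fixed $k$, $q$, and $D$. Non-fluent labels and an initial condition are allowed.*

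The threshold has a simple origin. However many rules fire at a node, at most $2k$ of them determine its state. If $q\le1/(2k)$, each of these can be triggered by its own group of neighbors, and the groups can be analyzed independently. If $q>1/(2k)$, rules can force two groups to overlap. A neighbor in the overlap can be observed with two different delays, and this is enough to simulate a counter machine. On undirected networks the obstruction appears already at equality. There the groups can be made to exhaust a neighborhood, which lets a node read its own past from its neighbors.

### 1.2 Related Work

The two MANCaLog papers study consistency for a given set of facts. So do their successors PyReason (Aditya et al. 2023) and LAT logic (Mukherji et al. 2025). For threshold dynamics on a given network with block-sequential updates, Goles et al. (2016) show that prediction is PSPACE-complete for every rational fraction in $(0,1)$. The value of the fraction thus makes no difference in their setting.

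The closest work is that of Kuusisto and Reiter (2020) on emptiness of distributed automata over all directed graphs. They prove decidability for *forgetful* automata, which cannot read their own previous state, and undecidability in general. Their automata see the set of their neighbors' states one step earlier, and they have unrestricted state sets and transition functions. MANCaLog rules are forgetful too, but they have delays and fractions, and they are monotone in a fixed number of coordinates. We borrow three ideas from that paper: computing the attainable states one time step after another, writing a machine configuration along the time axis of one node, and reducing graphs to paths by making neighbors agree. Our directed single-delay algorithm adapts theirs. Our lower bounds show that forgetfulness no longer ensures decidability with a second delay or with undirected edges, even for monotone rules.

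Bednarczyk et al. (2021) prove undecidability for several logics with percentage quantifiers. They use exact halves to force equalities, and our "ballast" nodes play a similar role. Bourgaux et al. (2025) prove undecidability for a temporal Horn description logic with arbitrarily many concept names. Benedikt et al. (2024) study satisfiability for graph neural networks with a fixed number of layers; see also the survey of Kuusisto and Lutz (2026). We know of no earlier result in which decidability changes at a critical fraction set by the number of labels.

Section 2 defines safety and states the main theorems. Section 3 proves the upper bounds, and Section 4 proves the lower bounds. Section 5 discusses consequences for rule design, and Section 6 concludes.

## 2 Safety in MANCaLog: Syntax and Semantics

We first recall the language. A *network* is a finite directed graph $G=(V,E)$. There are $k\ge1$ *fluent* labels $L_1,\dots,L_k$ and finitely many *non-fluent* labels. A *world* $W$ assigns a nonempty closed subinterval of $[0,1]$ to each label. It satisfies the *atom* $\langle L,bnd\rangle$ iff $W(L)\subseteq bnd$. Bounds in formulas and rules are nonempty closed intervals with rational endpoints. *Formulas* are Boolean combinations of atoms.

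An *integrity constraint* $a\hookleftarrow b$ requires the fluent atom $a$ to hold wherever the conjunction of atoms $b$ holds. A *rule* has the form
$$r \;=\; L\stackrel{\Delta}{\leftarrow} f,\ (g_{edge},g_{node},h)_{ifl},$$
where $f$, $g_{edge}$, and $g_{node}$ are non-fluent formulas and $h$ is a conjunction of atoms.

An in-neighbor $u$ of $v$ is *eligible* if $(u,v)$ satisfies $g_{edge}$ and $u$ satisfies $g_{node}$. It *qualifies* at a given time if it also satisfies $h$ then. Suppose that $v$ satisfies $f$, that $t\ge\Delta$, and that $x$ of the $y$ eligible neighbors of $v$ qualify at time $t-\Delta$. Then the rule requires $\langle L,ifl(x,y)\rangle$ at $v$ at time $t$.

A *program* consists of rules, constraints, and facts. A *model* assigns a world to every node and edge at each time $0,\dots,t_{max}$. It must satisfy the program, give non-fluent labels exactly the bounds stated in the facts, and leave at $[0,1]$ every label that no fact, applicable rule, or applicable constraint targets. A program with a model is *consistent*. These are the ordinary models of MANCaLog; we do not consider its canonical models.

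**Definition 2.1 (Tipping Rule).** A *tipping rule* is a rule with delay $\Delta\ge1$ and influence function
$$ifl(x,y)=\begin{cases}bnd&\text{if }x\ge\max(c,\,py),\\ [0,1]&\text{otherwise.}\end{cases}$$
The integer $c\ge1$ is its *count*, and the rational $p\in[0,1]$ is its *fraction*.

An influence function that tightens in several such steps can be written as several tipping rules. We index the parts of a rule $r$ by $r$ when needed.

**Definition 2.2 (Specification and Input).** A *specification* $\mathcal S=(R,C,\iota)$ consists of a finite set $R$ of tipping rules, a finite set $C$ of integrity constraints, and a formula $\iota$, the *initial condition*. A world is *legal* if it satisfies $C$, and *initial* if it also satisfies $\iota$.

An *input* is a network with an initial world for each node and a legal world for each edge. It is *undirected* if every edge has a reverse edge with the same world. The *facts* of an input assert the non-fluent bounds of these worlds at all times and their fluent bounds at time $0$.

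**Definition 2.3 (Safety).** $\mathcal S$ is *safe on directed networks* if, for every input and every $t_{max}$, the program formed by $R$, $C$, and the facts of the input is consistent. It is *safe on undirected networks* if this holds for all undirected inputs.

**Example 2.1.** Let $mem$ be a single fluent label for membership in a group, with no constraints and a trivial initial condition. Rule $R_1$ gives a node the bound $[0.7,1]$ when a fraction $p$ of its neighbors satisfy $\langle mem,[0.7,1]\rangle$. Rule $R_2$ does the same for $[0,0.2]$. Both have count $1$.

Suppose that both delays are $1$. For $p\le1/2$, a node with one member and one non-member as neighbors shows that the rules are unsafe. For $p>1/2$ they are safe, since the two majorities behind a first conflict would share a neighbor that was already in conflict.

Now give $R_2$ delay $2$. The rules become unsafe even for $p=1$. On the path $u\to v\to w$, start $u$ at $[1,1]$ and $v$ at $[0,0]$. Both rules then fire at $w$ at time $2$. ■

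**Semantics as a run.** Put $m=2k$. We identify fluent bounds $[\ell_1,u_1],\dots,[\ell_k,u_k]$ with the *state*
$$x=(\ell_1,1-u_1,\dots,\ell_k,1-u_k)\in[0,1]^m.$$
States are ordered coordinatewise, and intersection of bounds becomes the coordinatewise maximum $\vee$. A fluent atom says that the state is at least a certain vector, and we read it this way on all of $[0,1]^m$. A state is a *conflict* if $x_{2i-1}+x_{2i}>1$ for some $i$. Every state above a conflict is a conflict.

Let $hd(r)$ be the vector of the atom $\langle L,bnd\rangle$ that $r$ imposes. Given the non-fluent part $w$ of a world and a set $S\subseteq R$, let $out(w,S)$ be the least state above $\bigvee_{r\in S}hd(r)$ that satisfies $C$ together with $w$. It is computed by applying constraints until nothing changes, and it is monotone in $S$.

**Definition 2.4 (Run).** Fix an input, and let $w_v$ be the non-fluent part of the world of $v$. Let $X(v,0)$ be the state given by the input. A rule $r$ *fires* at $(v,t)$ if $t\ge\Delta_r$, $w_v\models f_r$, and its threshold is met under the states $X(\cdot,t-\Delta_r)$. For $t\ge1$, let $X(v,t)=out(w_v,F)$, where $F$ is the set of rules that fire at $(v,t)$.

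**Lemma 2.1.** *The program of an input is consistent iff no $X(v,t)$ with $t\le t_{max}$ is a conflict.*

*Proof.* The non-fluent facts fix eligibility and the target criteria, and each formula $h$ is monotone in the state. By induction on $t$, every model therefore gives $v$ a state at least $X(v,t)$. A conflict thus excludes all models.

Conversely, suppose that there is no conflict, and give the nodes their states in the run. Give an edge with non-fluent part $w$ its input world at time $0$ and the state $out(w,\emptyset)$ afterwards. The input world is legal, so this state lies below the input state and is not a conflict. All facts, rules, and constraints hold, and a bound differs from $[0,1]$ only when one of them targets it. ∎

**Lemma 2.2.** *Every $F\subseteq R$ has a subset $S$ with $|S|\le m$ and $out(w,S)=out(w,F)$ for all $w$.*

*Proof.* If $F$ is nonempty, keep for each coordinate one rule that maximizes that coordinate of $hd(r)$. ∎

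We can now state the results. Fix $k\ge1$, a rational $q\in[0,1]$, and a finite nonempty set $D$ of positive integers. A *$(k,q,D)$-specification* has $k$ fluent labels, fractions at most $q$, and delays in $D$.

**Theorem 2.1.** *Safety of $(k,q,D)$-specifications on directed networks is PSPACE-complete if $q\le1/(2k)$ or $|D|=1$. Otherwise it is $\Pi^0_1$-complete, and hence undecidable.*

**Theorem 2.2.** *Safety of $(k,q,D)$-specifications on undirected networks is PSPACE-complete if $q<1/(2k)$. Otherwise it is $\Pi^0_1$-complete.*

The lower bounds use an initial condition and one non-fluent label, but no integrity constraints or edge conditions. All their rules have count $1$ and a common fraction. This fraction is $1/(2k)$ for the undecidability in Theorem 2.2, and $q$ in the other cases.

Membership in $\Pi^0_1$ is immediate. Round each interval of a world outward to endpoints among $0$, $1$, and those occurring in $\mathcal S$. This preserves the truth of every atom of $\mathcal S$, and hence the run at positive times. So unsafety can be detected by enumerating rounded inputs and horizons. The same rounding lets us search through all relevant worlds in polynomial space.

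## 3 Deciding Safety in Polynomial Space

**Small fractions.** We compute, for each time $t$, a set $A_t$ containing all rules for which a neighbor can qualify at that time. The definition ignores counts and fractions.

**Definition 3.1 (Feasible Pair).** Call a rule *usable* if some legal world satisfies its $g_{edge}$. Put $A_t=\emptyset$ for $t<0$. Let $A_0$ consist of the usable rules whose $g_{node}\wedge h$ holds in some initial world.

For $t\ge1$, a pair $(w,S)$ is *$t$-feasible* if:

- $w$ is the non-fluent part of an initial world;
- $S\subseteq R$ and $|S|\le m$; and
- $w\models f_r$ and $r\in A_{t-\Delta_r}$ for every $r\in S$.

Let $A_t$ consist of the usable rules whose $g_{node}\wedge h$ holds in $(w,out(w,S))$ for some $t$-feasible pair $(w,S)$.

**Lemma 3.1.** *For every input, node $v$, and time $t\ge1$, there is a $t$-feasible pair $(w_v,S)$ with $X(v,t)=out(w_v,S)$.*

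*Proof.* We use induction on $t$. Apply Lemma 2.2 to the rules that fire at $(v,t)$. Counts are positive, so each $r$ in the resulting set $S$ has a qualifying neighbor at time $t-\Delta_r$. The definition of $A_0$ or the induction hypothesis then gives $r\in A_{t-\Delta_r}$. ∎

**Lemma 3.2.** *Suppose that all fractions are at most $q\le1/m$. For every $t$-feasible pair $(w,S)$, some input has a node $v$ with $X(v,t)\ge out(w,S)$. If $q<1/m$, the input can be taken undirected.*

*Proof.* Choose an integer $N\ge1$ at least as large as every count. In the undirected case, also require $N\ge q(mN+1)$, which is possible because $qm<1$.

We build a tree from the root down, assigning a time to each node. The root has time $t$ and pair $(w,S)$. A node with time $t'\ge1$ and pair $(w',S')$ receives an initial world with non-fluent part $w'$. For each $r\in S'$ it gets $N$ children with time $t'-\Delta_r$, attached by edges whose legal worlds satisfy the $g_{edge}$ of $r$. Each of these children receives a witness for $r\in A_{t'-\Delta_r}$. The witness is a feasible pair if the child's time is positive, and an initial world if its time is $0$. Times decrease, so the tree is finite. Edges point toward the root, or both ways in the undirected case.

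We show from the leaves up that a node with time $t'$ and pair $(w',S')$ has state at least $out(w',S')$ at time $t'$. For $r\in S'$, the $N$ children created for $r$ qualify at time $t'-\Delta_r$, by induction and the monotonicity of $h_r$. The node has at most $mN$ in-neighbors in the directed case and at most $mN+1$ in the undirected case. Hence every $r\in S'$ fires. ∎

**Theorem 3.1.** *Let $\mathcal S$ be a $(k,q,D)$-specification. Consider directed networks with $q\le1/m$, or undirected networks with $q<1/m$. Then $\mathcal S$ is unsafe iff $out(w,S)$ is a conflict for some $t\ge1$ and some $t$-feasible pair $(w,S)$. This condition can be tested in polynomial space.*

*Proof.* The equivalence follows from Lemmas 2.1, 3.1, and 3.2. Let $\delta=\max D$. The window $(A_{t-1},\dots,A_{t-\delta})$ determines the $t$-feasible pairs and the next window, by a polynomial-space computation that does not depend on $t$. There are at most $2^{\delta|R|}$ windows, so it suffices to iterate that many times with a binary counter. ∎

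**A single delay.** With larger fractions, one neighbor may have to serve several rules. If all delays are equal, it serves them at the same moment, so a finite summary still suffices.

**Theorem 3.2.** *For fixed $k$ and $D=\{\Delta\}$, safety of $(k,1,D)$-specifications on directed networks is in PSPACE.*

*Proof.* Consider triples $(S,T,Q)$ with $Q\subseteq T\subseteq S\subseteq R$ and $|S|\le m$. Since $m$ is fixed, there are polynomially many. Put $B_t=\emptyset$ for $t<0$. For $t\ge0$, put a triple in $B_t$ if there are a legal world $z$ and a node $u$ of some input such that:

- $T$ consists of exactly those $r\in S$ whose $g_{edge}$ holds in $z$ and whose $g_{node}$ holds at $u$; and
- $u$ satisfies $h_r$ at time $t$ for every $r\in Q$.

Call a set $S$ of at most $m$ rules *supported at $t$* if there are rationals $\lambda_{T,Q}\ge0$, indexed by the triples $(S,T,Q)\in B_{t-\Delta}$, such that
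$$\sum_{T,Q:\ r\in Q}\lambda_{T,Q}\ \ge\ \max\Big(c_r,\ p_r\sum_{T,Q:\ r\in T}\lambda_{T,Q}\Big)\qquad\text{for all }r\in S.$$

Let $t\ge1$, let $x$ be a state, and let $w$ be the non-fluent part of an initial world. We claim that the following are equivalent:

1. Some input has a node $v$ with $w_v=w$ and $X(v,t)\ge x$.
2. Some $S$ supported at $t$ satisfies $out(w,S)\ge x$ and $w\models f_r$ for all $r\in S$.

Given (1), take $S$ from Lemma 2.2. Let $\lambda_{T,Q}$ count the in-neighbors that are eligible for exactly $T$ and qualify for exactly $Q$ within $S$.

Given (2), multiply the $\lambda_{T,Q}$ by a common denominator, which preserves the inequalities. Take $\lambda_{T,Q}$ disjoint copies of a witness for each triple. Join each copy of $u$ to a new node $v$ by an edge with world $z$, and give $v$ an initial world with non-fluent part $w$. The runs in the copies do not change, and all rules of $S$ fire at $(v,t)$.

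The set $B_0$ can be computed from the initial worlds. For $t\ge1$, the claim lets us compute $B_t$ from $B_{t-\Delta}$ and decide whether a conflict is possible at time $t$. This requires only enumerating worlds and solving linear programs of polynomial size. We iterate over windows as in Theorem 3.1. ∎

## 4 Hardness and Undecidability

All three reductions use an intermediate formalism, in which a rule can inspect the type of a neighbor and the time modulo a period. We write $e_j$ for the $j$th unit vector and $\mathbf 1$ for the all-ones vector of length $m$.

**Definition 4.1 (Typed System).** A *typed system* has a fraction $q$, a finite set $\mathcal T$ of types, a period $K$, and a height $H$. Its vectors lie in $\{0,\dots,H\}^m$. It specifies a *seed* vector for each type, a set of *goals* $(\sigma,\varphi,y)$, and a set of *clauses*
$$(\tau,\varphi):\quad y\Leftarrow_\Delta(\sigma,y')\ \text{ in }\Omega .$$
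Here $\tau\in\mathcal T$, $\sigma\in\Omega\subseteq\mathcal T$, $\varphi\in\mathbb Z_K$, $\Delta\ge1$, and $y,y'\ne0$.

The system runs on networks in which every node has one type. The value $Y(v,0)$ is the seed of the type of $v$. The displayed clause *fires* at $(v,t)$ if $v$ has type $\tau$, $t\ge\Delta$, $t\equiv\varphi\pmod K$, and the set
$$\{u:\ (u,v)\in E,\ u\text{ has type }\sigma,\ Y(u,t-\Delta)\ge y'\}$$
is nonempty and contains at least a fraction $q$ of the in-neighbors of $v$ with types in $\Omega$. We call this set the *quorum* of the firing. For $t\ge1$, $Y(v,t)$ is the join of the vectors $y$ of the clauses that fire, or $0$ if none does.

A goal $(\sigma,\varphi,y)$ is *reached* if $Y(v,t)\ge y$ for some node $v$ of type $\sigma$ and some $t\equiv\varphi$.

**Lemma 4.1.** *From a typed system with delays in $D$, and with $K$ and $H$ in unary, one can construct in polynomial time a $(k,q,D)$-specification that is unsafe on directed networks iff a goal is reached on some directed network. The same equivalence holds for undirected networks. The specification has one non-fluent label and no constraints or edge conditions, and all its rules have count $1$ and fraction $q$.*

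*Proof.* We store the type and the phase in the position of the interval of $L_1$. Number the pairs $(\tau,\varphi)$ by $\beta(\tau,\varphi)\in\{1,\dots,B\}$, and let $N=2(H+1)(B+1)$. Put $code(\tau,\varphi,0)=0$. For $y\neq0$ and $\beta=\beta(\tau,\varphi)$, put
$$code(\tau,\varphi,y)=\frac{y+(H+1)\beta\,e_1+(H+1)(B+1-\beta)\,e_2}{N}.$$
All coordinates of a code are below $1/2$, so no code is a conflict. For fixed $(\tau,\varphi)$, the encoding preserves joins. Moreover, for $y'\ne0$,
$$code(\tau,\varphi,y)\ge code(\sigma,\psi,y')\iff(\tau,\varphi)=(\sigma,\psi)\text{ and }y\ge y'.\tag{1}$$
Indeed, the left side forces $y\ne0$. Its first coordinate then gives $\beta(\tau,\varphi)\ge\beta(\sigma,\psi)$, and its second gives the reverse inequality.

Add a type *alarm* with seed $0$. Represent the types by distinct one-point bounds on a single non-fluent label. The initial condition says that a node has one of these types $\tau$, and that its state rounds down, to multiples of $1/N$, to the code of the seed of $\tau$ at phase $0$. This is a Boolean combination of atoms. Our rules test only multiples of $1/N$, so we may treat each initial state as equal to that code.

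A clause becomes $k$ rules with delay $\Delta$, one for each fluent label. In each of them:

- $f$ says that the type is $\tau$;
- $g_{node}$ says that the type is in $\Omega$;
- $h$ says that the state is at least $code(\sigma,\varphi-\Delta,y')$.

Their bounds are the $k$ intervals of $code(\tau,\varphi,y)$. By (1) and induction on $t$, every node $v$ of a type $\tau\in\mathcal T$ satisfies
$$X(v,t)=code(\tau,\,t\bmod K,\,Y(v,t)).$$
Here $Y$ is computed without the alarm nodes, which are never eligible.

For each goal $(\sigma,\varphi,y)$, add two rules that target alarm nodes, with a common delay in $D$. Their eligible neighbors are those of type $\sigma$, and $h$ tests for $code(\sigma,\varphi,y)$. They impose $[0,0]$ and $[1,1]$ on $L_1$. A conflict can occur only at an alarm node, and only after a goal has been reached. Conversely, if $v$ reaches a goal, attach a new alarm node to $v$ alone, in both directions. Both rules then fire there. ∎

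**Ballast.** A *ballast type* $J$ has seed $\mathbf 1$ and the clauses $(J,\varphi):\mathbf 1\Leftarrow_\Delta(J,\mathbf 1)$ in $\{J\}$, for every phase and every delay of the system. A *ballast pair* consists of two nodes of type $J$, joined in both directions, with no other neighbors of that type. Both have value $\mathbf 1$ at every time that is a sum of delays. We use ballast to occupy part of a neighborhood.

**Signals and gates.** For systems with one delay we take $H=1$ and describe the case $\Delta=1$. The general case follows by multiplying the delay, the phases, and the period by $\Delta$.

A *signal* is a pair $\xi=(\tau,\varphi)$. A node $v$ *shows* $\xi$ at time $t$ if it has type $\tau$, $t\equiv\varphi$, and $Y(v,t)=\mathbf 1$. Let $A$ and $A'$ be sets of signals with non-ballast types and phase $\varphi-1$. The clauses for a non-ballast signal $\xi$ will come from at most one of the following gates.

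- The gate $\xi=\mathrm{SOME}(A,A')$ has a clause $e_1\Leftarrow_1(\sigma,\mathbf 1)$ in $\{\sigma\}$ for each type $\sigma$ in $A$. It also has a clause $\mathbf 1-e_1\Leftarrow_1(\sigma,\mathbf 1)$ in $\{\sigma\}$ for each type $\sigma$ in $A'$.
- The gate $\xi=\mathrm{ALL}(A)$ is used only when $q=1/m$. Let $\Omega$ consist of the types in $A$ and ballast types $J_2,\dots,J_m$. The gate has a clause $e_1\Leftarrow_1(\sigma,\mathbf 1)$ in $\Omega$ for each type $\sigma$ in $A$, and a clause $e_j\Leftarrow_1(J_j,\mathbf 1)$ in $\Omega$ for each $2\le j\le m$.

**Lemma 4.2.** *Let $\xi=(\tau,\varphi)$, let $v$ have type $\tau$, and let $t\ge1$ with $t\equiv\varphi$.*

*(a) If $\xi=\mathrm{SOME}(A,A')$ and $v$ shows $\xi$ at time $t$, then at time $t-1$ some in-neighbor shows a signal in $A$ and some in-neighbor shows a signal in $A'$. The converse holds if $v$ has at most one in-neighbor of each type.*

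*(b) If $\xi=\mathrm{ALL}(A)$ and $v$ shows $\xi$ at time $t$, then $v$ has an in-neighbor whose type occurs in $A$, and every such in-neighbor shows a signal in $A$ at time $t-1$. The converse holds if $v$ has exactly one such in-neighbor and exactly one in-neighbor of each ballast type, taken from a ballast pair.*

*Proof.* Part (a) follows from the definitions. In (b), the $m$ coordinates require $m$ quorums of different types. These are disjoint, and each contains at least a fraction $1/m$ of the in-neighbors with types in $\Omega$. They therefore exhaust those in-neighbors. For the converse, $v$ has exactly $m$ in-neighbors with types in $\Omega$, so each one is a quorum. ∎

### 4.1 Polynomial Space

The first reduction is of a standard kind, similar to those for one-letter alternating automata (Jančar and Sawa 2007).

**Theorem 4.1.** *For all $k$, $q$, and $D$, safety of $(k,q,D)$-specifications is PSPACE-hard on both directed and undirected networks.*

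*Proof.* Take a deterministic polynomial-space machine and an input word. Encode configurations in bits, storing each bit together with its complement. One step of the machine is then computed by a polynomial-size layered circuit of binary AND and OR gates. Let its depth be $K\ge3$, and identify the output layer with the input layer $0$.

Each gate $g$ of layer $\varphi$ becomes a type, and we identify $g$ with the signal $(g,\varphi)$. Use $\mathrm{SOME}(\{g'\},\{g''\})$ for $g'\wedge g''$, and $\mathrm{SOME}(\{g',g''\},\{g',g''\})$ for $g'\vee g''$. The gates of layer $0$ that are true in the initial configuration have seed $\mathbf 1$. All other seeds are $0$. The goal is to show the bit that indicates acceptance.

By Lemma 4.2(a) and induction on time, a node can show $g$ at time $iK+\varphi$ only if $g$ is true on the $i$th configuration. The converse holds in the undirected network with one node for each gate and edges along the wires. Thus, for either class of networks, the goal can be reached iff the machine accepts. Lemma 4.1 and the closure of PSPACE under complement finish the proof. ∎

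### 4.2 Directed Networks with Two Delays

**Theorem 4.2.** *Let $q>1/(2k)$, and let $D$ contain two delays $a<b$. Then safety of $(k,q,D)$-specifications on directed networks is $\Pi^0_1$-hard.*

Put $n=\lfloor1/q\rfloor$. Then
$$1/n\ge q,\qquad (n+1)q>1,\qquad 2\le n+1\le m.\tag{2}$$

We reduce from halting of deterministic two-counter machines started at zero (Minsky 1967). Index the counters by $s\in\{+1,-1\}$. The first two transitions, which are never repeated, create the counters with value $0$ by operations $new_s$. Every other non-halting state has either one outgoing transition, $inc_s$ or $dec_s$, or two outgoing tests, $zero_s$ and $pos_s$. By guarding decrements with tests, we may assume that a zero counter is never decremented.

Let $\theta_1,\theta_2,\dots$ be the transitions executed by the machine. Let $\theta_0$ be a dummy transition into the start state.

**Pictures.** We use five pairwise incomparable symbols:
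$$Z^{-}=(1,5),\quad U^{-}=(2,4),\quad Z^{+}=(3,3),\quad U^{+}=(4,2),\quad M=(5,1).$$
The configuration after $d$ steps is drawn as a *picture* $P_d:\mathbb Q\to\mathbb N^2$. It has the marker $M$ at position $0$. If counter $s$ exists and has value $\nu$, the picture has $U^s$ at positions $s,2s,\dots,\nu s$ and $Z^s$ at position $(\nu+1)s$. It is zero elsewhere.

Each transition $\theta\neq\theta_0$ has a direction $\varepsilon\in\{+1,-1\}$ and a set of *productions* $y\leftarrow y'[i]$, with $i\in\{0,\varepsilon\}$. They act on pictures by
$$\theta(P)(z)=\bigvee\{\,y:\ y\leftarrow y'[i]\text{ is a production of }\theta\text{ and }P(z+i)\ge y'\,\}.$$
Every operation on counter $s$ has the productions
$$(5,0)\leftarrow M[0],\qquad U^{-s}\leftarrow U^{-s}[0],\qquad Z^{-s}\leftarrow Z^{-s}[0].$$
Table 2 lists the others, where $U^s=(U^s_1,U^s_2)$.

| Operation | $\varepsilon$ | Further productions |
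|---|---|---|
| $new_s$ | $-s$ | $(0,1)\leftarrow M[0]$; $\ Z^s\leftarrow M[\varepsilon]$ |
| $inc_s$ | $-s$ | $(0,1)\leftarrow M[0]$; $\ U^s\leftarrow M[\varepsilon]$; $\ U^s\leftarrow U^s[\varepsilon]$; $\ Z^s\leftarrow Z^s[\varepsilon]$ |
| $dec_s$ | $s$ | $(0,1)\leftarrow M[0]$; $\ (U^s_1,0)\leftarrow U^s[\varepsilon]$; $\ (0,U^s_2)\leftarrow U^s[0]$; $\ Z^s\leftarrow Z^s[\varepsilon]$ |
| $zero_s$ | $s$ | $(0,1)\leftarrow Z^s[\varepsilon]$; $\ U^s\leftarrow U^s[0]$; $\ Z^s\leftarrow Z^s[0]$ |
| $pos_s$ | $s$ | $(0,1)\leftarrow U^s[\varepsilon]$; $\ U^s\leftarrow U^s[0]$; $\ Z^s\leftarrow Z^s[0]$ |

*Table 2. Productions for the counter operations.*

**Lemma 4.3.** *Let $\theta$ leave the state reached after $d$ steps. Either $\theta=\theta_{d+1}$ and $\theta(P_d)=P_{d+1}$, or $\theta$ is a test that fails and $\theta(P_d)(0)=(5,0)$.*

*Proof.* The symbols are incomparable, so a premise holds exactly where its symbol stands in $P_d$. The common productions copy the other counter and put $(5,0)$ at the origin. Let $\nu$ be the value of counter $s$, if it exists.

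The operation $new_s$ completes the marker and puts $Z^s$ at position $s$. The operation $inc_s$ completes the marker, moves the counter one position outward, and puts $U^s$ at position $s$.

For $dec_s$ we have $\nu\ge1$. The productions put $(U^s_1,0)$ at $0,s,\dots,(\nu-1)s$, put $(0,U^s_2)$ at $s,\dots,\nu s$, and put $Z^s$ at $\nu s$. Since $U^s_1\le5$ and $U^s_2\le Z^s_2$, the result is $M$ at $0$, $Z^s$ at $\nu s$, and $U^s$ in between.

A test copies counter $s$. It puts $(0,1)$ at the origin exactly when it succeeds. Any other copy of $(0,1)$ lands on a symbol $U^s$ and is absorbed. ∎

**The typed system.** Take $K=1$ and $H=5$, and pad pairs with zeros to length $m$. Put
$$M^*=M+e_3+\dots+e_{n+1}.$$
The types are $\theta_0$, the transitions of the machine, and ballast types $J_3,\dots,J_{n+1}$. There is no ballast if $n=1$. The type $\theta_0$ has seed $M^*$ and no clauses. The other transitions have seed $0$.

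For a transition $\theta\ne\theta_0$, let $\delta_\theta=b$ if $\varepsilon=+1$ and $\delta_\theta=a$ if $\varepsilon=-1$. Its clauses all have $\Omega=\mathcal T$ and are of two kinds.

1. For each transition $\sigma$ (possibly $\theta_0$) entering the state that $\theta$ leaves, each production $y\leftarrow y'[i]$ gives a clause $y\Leftarrow_\Delta(\sigma,y')$ with $\Delta=\delta_\theta-i(b-a)$. This delay is $a$ or $b$. For the production $(5,0)\leftarrow M[0]$, we strengthen the premise from $M$ to $M^*$.
2. For $3\le j\le n+1$, there is a clause $e_j\Leftarrow_{\delta_\theta}(J_j,\mathbf 1)$.

The goals are $(\theta,0,M^*)$ for the transitions $\theta$ that enter the halting state.

Put $t_0=0$ and $t_{d+1}=t_d+\delta_{\theta_{d+1}}$. Position $z$ of $P_d$ corresponds to time $t_d+z(b-a)$. With these delays, a clause of the first kind that fires at position $z$ of step $d+1$ reads position $z+i$ of step $d$.

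An arbitrary network may contain many nodes whose histories are not pictures. The next lemma shows that the marker certifies the entire history of a node. We write $Y'$ for the first two coordinates of $Y$.

**Lemma 4.4.** *In any network, let $v$ be a non-ballast node with $Y(v,t)\ge M^*$. Then there is a $d\ge0$ such that the machine makes at least $d$ steps, $t=t_d$, $v$ has type $\theta_d$, and*
$$Y'(v,t')\le P_d\Big(\frac{t'-t_d}{b-a}\Big)\qquad\text{for all }t'\ge0.\tag{3}$$

*Proof.* We use induction on $t$. A node of type $\theta_0$ has a nonzero value only at time $0$, so the claim holds for it with $d=0$.

Let $v$ have another type $\theta$, so that $t\ge1$. Only the production $(5,0)\leftarrow M[0]$ can raise the first coordinate to $5$. Hence there is a quorum $Q_1$ of in-neighbors with value at least $M^*$ at time $t-\delta_\theta$. Apply the induction hypothesis to its members. The sequence $(t_d)$ is strictly increasing, so they all yield the same $d$. They all have type $\theta_d$ and satisfy (3). Thus $t=t_d+\delta_\theta$, and $\theta$ leaves the state reached after $d$ steps.

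Coordinates $3,\dots,n+1$ of $Y(v,t)$ give ballast quorums $Q_3,\dots,Q_{n+1}$. Together with $Q_1$, these are $n$ disjoint sets, each containing at least a fraction $q$ of all in-neighbors of $v$.

Now consider any firing of a clause of the first kind at $v$, at any time $t'$. Its quorum contains no ballast. If it were also disjoint from $Q_1$, we would have $(n+1)q\le1$, contrary to (2). So it contains a node satisfying (3), and the premise of the production holds in $P_d$ at the corresponding position. The seed of $v$ is $0$, and clauses of the second kind do not affect $Y'$. Therefore
$$Y'(v,t')\le\theta(P_d)\Big(\frac{t'-t}{b-a}\Big)\qquad\text{for all }t'\ge0.$$
Taking $t'=t$ gives $\theta(P_d)(0)\ge(5,1)$. By Lemma 4.3, $\theta=\theta_{d+1}$ and $\theta(P_d)=P_{d+1}$. The claim holds with $d+1$. ∎

*Proof of Theorem 4.2.* By Lemma 4.4, a goal can be reached only if the machine halts.

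Conversely, suppose that it halts after $T$ steps. Take a path $v_0\to\dots\to v_T$ in which $v_d$ has type $\theta_d$. Add a ballast pair for each $J_j$, with edges from one of its nodes to $v_1,\dots,v_T$. Each of these path nodes has exactly $n$ in-neighbors, so by (2) one neighbor suffices for a quorum.

We show by induction on $d$ that $Y(v_d,t_d)\ge M^*$ and that, whenever $P_d(z)\neq0$,
$$t_d+z(b-a)\ge0\qquad\text{and}\qquad Y'\big(v_d,\ t_d+z(b-a)\big)\ge P_d(z).$$
For $d=0$, this holds by the choice of seed. In the step, each production that contributes to $\theta_{d+1}(P_d)=P_{d+1}$ has its premise at $v_d$ at a nonnegative time. Its clause therefore fires at $v_{d+1}$ at the required time. The ballast clauses fire at time $t_{d+1}$ because $t_d$ is a sum of delays.

Thus $v_T$ reaches a goal. By Lemma 4.1, the resulting specification is safe iff the machine does not halt. ∎

### 4.3 Undirected Networks with One Delay

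**Theorem 4.3.** *For all $k\ge1$ and $\Delta\ge1$, safety of $(k,1/(2k),\{\Delta\})$-specifications on undirected networks is $\Pi^0_1$-hard.*

A *trellis automaton* consists of a finite set $\Lambda$, subsets $\Sigma,Acc\subseteq\Lambda$, and a binary operation $\circ$ on $\Lambda$. The value of a nonempty word is defined by $val(\alpha)=\alpha$ and
$$val(\alpha_0\cdots\alpha_n)=val(\alpha_0\cdots\alpha_{n-1})\circ val(\alpha_1\cdots\alpha_n).$$
The automaton accepts the words over $\Sigma$ whose value lies in $Acc$. We use the fact that its emptiness problem is $\Pi^0_1$-hard (Culik et al. 1984, 1986). These automata effectively recognize all intersections of two linear context-free languages, including the languages of halting computations of Turing machines.

Given such an automaton, we build a typed system with $q=1/m$. Its *main* types are $(\chi,\alpha)$, with a color $\chi\in\{0,1\}$ and a letter $\alpha\in\Sigma$. Main types have seed $\mathbf 1$, and the auxiliary types introduced below have seed $0$.

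Put $\kappa=1+2|\Lambda|+|\Lambda|^2$ and $K=2\kappa$. For a main node $v$, let $bit(v,i)$ mean that $Y(v,2i)=\mathbf 1$; it is false for $i<0$. We call $i\bmod\kappa$ the *slot* of $i$, and $\lfloor i/\kappa\rfloor$ its *round*.

Each main type will have one instruction for each nonzero slot. There are two kinds:
$$\begin{aligned}
\textit{fetch:}\quad &bit(v,i):=bit(\pi(v),\,i-1),\\
\textit{recall:}\quad &bit(v,i):=\bigvee_{j\in I}bit(v,i-j)\ \wedge\ \bigvee_{j\in I'}bit(v,i-j).
\end{aligned}$$
Here $I,I'\subseteq\{1,\dots,\kappa-1\}$, and $\pi$ is a partial map on main nodes. The right side of a fetch is false if $\pi(v)$ is undefined. Slot $0$ has no clauses, so its bit is true exactly in round $0$.

**Lemma 4.5.** *Any assignment of instructions can be implemented by gates so that the following hold.*

*(a) Every undirected network has a partial map $\pi$, independent of time, such that a bit in a nonzero slot is true only if the right side of its instruction is true.*

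*(b) For every word $\alpha_0\cdots\alpha_n$ over $\Sigma$, there is an undirected network with main nodes $v_0,\dots,v_n$ carrying these letters in which the instructions are executed exactly, with $\pi(v_l)=v_{l+1}$ and $\pi(v_n)$ undefined.*

*Proof.* **Fetch.** Introduce relay types $rel_0$ and $rel_1$. For a fetch in slot $i$ at a main type $\tau$ of color $1-\chi$, use the gates
$$\begin{aligned}
(rel_\chi,\,2i-1)&=\mathrm{ALL}\big(\{(\sigma,2i-2):\ \sigma\text{ is a main type of color }\chi\}\big),\\
(\tau,\,2i)&=\mathrm{ALL}\big(\{(rel_\chi,\,2i-1)\}\big).
\end{aligned}$$
In a given network, consider a main node $v$ of color $1-\chi$. If possible, choose a path from $v$ through a node of type $rel_\chi$ to a main node of color $\chi$, and let $\pi(v)$ be its end. By two applications of Lemma 4.2(b), a true fetch bit at $v$ implies that $\pi(v)$ is defined and had a true bit one step earlier.

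**Recall.** Consider a recall in slot $i$ at a main type $\tau$. For each $j\in I\cup I'$, introduce a chain of new types $\mu_1,\dots,\mu_j$, and put $\mu_0=\tau$. A bit will travel to the end of the chain and back. Define the signals
$$go_l=(\mu_l,\ 2(i-j)+l)\quad(0\le l\le j),\qquad back_l=(\mu_l,\ 2i-l)\quad(1\le l\le j).$$
Then $go_j=back_j$. For $1\le l<j$, the phases of $go_l$ and $back_l$ differ by $2(j-l)$, which lies strictly between $0$ and $K$. These two signals are therefore distinct. Use the gates
$$go_l=\mathrm{ALL}(\{go_{l-1}\})\quad(1\le l\le j),\qquad back_l=\mathrm{SOME}(\{back_{l+1}\},\{back_{l+1}\})\quad(1\le l<j).$$
Finally, let $(\tau,2i)=\mathrm{SOME}(A,A')$, where $A$ and $A'$ contain the signals $back_1$ of the chains for $I$ and $I'$, respectively.

Suppose that a node $v$ of type $\tau$ has a neighbor showing $back_1$ of chain $j$ at time $t-1$. Chain types have seed $0$, so they show signals only at positive times, where Lemma 4.2 applies. Part (a) of that lemma gives a walk $v=u_0,u_1,\dots,u_j$ in which $u_l$ shows $back_l$ at time $t-l$ for $l\ge1$. In particular, $u_j$ shows $go_j$ at time $t-j$.

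Because the network is undirected, $u_{l-1}$ is also an in-neighbor of $u_l$. Applying part (b) along the same walk shows that each $u_l$ showed $go_l$ at time $t-2j+l$. For $l=0$, this says that $v$ itself had value $\mathbf 1$ at time $t-2j$. Together with Lemma 4.2(a) for the final gate, this proves (a).

**The network for (b).** Give $v_l$ the color $l\bmod2$. Connect $v_l$ to $v_{l+1}$ through a relay of type $rel_\chi$, where $\chi$ is the color of $v_{l+1}$. Attach to each main node one path for each chain of its type. Add a ballast pair for each ballast type, and join one of its nodes to every non-ballast node.

Each non-ballast node now has at most one neighbor of each type, and each relay has exactly one main neighbor of each color. The converses in Lemma 4.2 apply to all gates except the fetch gates at $v_n$. Those stay false, as required. ∎

*Proof of Theorem 4.3.* Arrange the nonzero slots as follows. For each $\alpha\in\Lambda$, a slot $own_\alpha$ is followed immediately by a slot $next_\alpha$. After all of these come the slots $pair_{\alpha\beta}$, for $\alpha,\beta\in\Lambda$. The instructions are:

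- $next_\alpha$ is a fetch, so it reads $own_\alpha$ at $\pi(v)$.
- $pair_{\alpha\beta}$ is the conjunction of $own_\alpha$ and $next_\beta$ from the current round.
- $own_\gamma$ is the disjunction of the bits $pair_{\alpha\beta}$ from the previous round with $\alpha\circ\beta=\gamma$. If $\gamma$ is the node's letter, the disjunction also includes slot $0$ of the current round.

The last two are recalls, with all distances between $1$ and $\kappa-1$. For a disjunction we take $I=I'$. The goals are the bits $own_\gamma$ with $\gamma\in Acc$, at all main types.

Take any undirected network. By Lemma 4.5(a) and induction on $n$, if $own_\gamma$ is true at $v$ in round $n$, then $v,\pi(v),\dots,\pi^n(v)$ are defined and their letters form a word of value $\gamma$. Indeed, in round $0$ the bit can come only from slot $0$, so $\gamma$ is the letter of $v$. In a later round it requires $own_\alpha$ at $v$ and $own_\beta$ at $\pi(v)$ one round earlier, with $\alpha\circ\beta=\gamma$. So reaching a goal implies that some word is accepted.

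Conversely, take the network of Lemma 4.5(b) for an accepted word $\alpha_0\cdots\alpha_n$. By induction on $j$, whenever $l+j\le n$, the node $v_l$ has the bit $own_\gamma$ with $\gamma=val(\alpha_l\cdots\alpha_{l+j})$ in round $j$. Hence $v_0$ reaches a goal. By Lemma 4.1, the resulting specification is safe on undirected networks iff the automaton accepts no word. ∎

*Proof of Theorems 2.1 and 2.2.* Theorems 3.1, 3.2, and 4.1 give the PSPACE-complete cases. Theorem 4.2 gives hardness in the remaining directed cases. Theorem 4.3 gives it in the remaining undirected cases, since the fraction $1/(2k)$ is permitted whenever $q\ge1/(2k)$. Membership in $\Pi^0_1$ was shown in Section 2. ∎

## 5 An Application to Rule Design: Discussion

Suppose that rules for group membership have been learned on one network and are to be reused on others. Section 3 provides a test that can be run before any new data arrive. Let $\mathcal S^{\exists}$ be the specification obtained from $\mathcal S$ by letting every rule fire as soon as one neighbor qualifies.

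**Corollary 5.1.** *Let $\mathcal S$ be a $(k,q,D)$-specification. Safety of $\mathcal S^\exists$ is the same on directed and undirected networks, can be tested in polynomial space, and implies safety of $\mathcal S$ on both. The converse implication holds on directed networks if $q\le1/(2k)$, and on undirected networks if $q<1/(2k)$.*

*Proof.* The specifications $\mathcal S$ and $\mathcal S^\exists$ have the same feasible pairs, and all fractions in $\mathcal S^\exists$ are $0$. Apply Lemmas 2.1 and 3.1 and Theorem 3.1. ∎

Thus an unsafe rule set cannot be repaired by raising counts or adjusting fractions while all fractions remain below $1/(2k)$. Raising the fractions further can help: the single-delay rules of Example 2.1 become safe exactly when $p$ exceeds $1/2$. The overlap of neighbor groups that makes them safe is also the mechanism behind Theorem 4.2.

The boundary passes through commonly used parameter values. The tipping and soft tipping functions of Shakarian, Simari, and Schroeder (2013) both require at least half of the eligible neighbors. Consider rules with this threshold and arbitrary output bounds. With one fluent label, safety on directed networks is PSPACE-complete for every fixed finite nonempty set of positive delays. With two fluent labels and two delays, it is undecidable. On undirected networks, it is undecidable already with one fluent label and one delay.

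## 6 Conclusions and Future Work

We introduced the safety problem for MANCaLog and classified it for tipping rules with positive delays, under the non-canonical semantics. The classification covers every number $k$ of fluent labels, every rational bound on the fractions, and every finite nonempty set of delays. The critical fraction is $1/(2k)$, the reciprocal of the number of interval endpoints in a node's state. It lies on the decidable side for directed networks and on the undecidable side for undirected ones. Restricting to a single delay restores decidability above the threshold only on directed networks.

Several variants remain open. Our lower bounds use a non-fluent label and an initial condition, and we do not know the classification when either is removed. We have also not treated rules with delay zero, or canonical models, in which a label that nothing targets keeps its previous bound. In the latter case a state can depend on firings at many earlier times, so the argument of Section 3 does not apply directly.
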